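# Why Diagonal Covariance? Model-based RL via a Single Calibrated Model, without a Lipschitz Value Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based reinforcement learning commonly predicts the next state with a diagonal Gaussian, even when the environment is deterministic. We ask whether the diagonal matters for correctness, and find that it does. Consider Gaussian models whose mean squared error ε² tends to zero and whose variances are calibrated in the weak sense that likelihood training enforces. Planning with such models is consistent in every measurable deterministic environment covered by the data if and only if the permitted covariance ellipsoids form a density basis, that is, satisfy the Lebesgue density theorem. A single diagonal model therefore needs neither an ensemble nor any Lipschitz condition. A full-covariance model, in contrast, can produce the worst possible policy in a 1-Lipschitz environment. For diagonal models in regular environments, with state dimension d and discount γ, the worst-case error has exact order (log 1/ε)^(−ν), where ν = log(1/γ)/log(1+d/2). Inflating the variance makes the rate polynomial. Finally, a polynomial variance floor repairs pointwise calibrated full-covariance models if and only if a Kakeya-type tube estimate holds in dimension d, as it does for d ≤ 3.

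## 1 Introduction

A standard dynamics model in model-based reinforcement learning (MBRL) is an ensemble of networks, each predicting a Gaussian with diagonal covariance (Chua et al., 2018; Janner et al., 2019). Such models can beat deterministic models of similar mean squared error, even on deterministic simulators. Zheng et al. (2023) propose that the sampled noise regularizes the Lipschitz constant of the value function, and they show experimentally that explicit regularization can replace it.

The available guarantees leave the probabilistic model itself unexplained. Total variation bounds are vacuous, because a Gaussian is at distance one from every deterministic transition. Bounds based on squared or Wasserstein error assume a Lipschitz model or value function (Asadi et al., 2018; Zheng et al., 2023; Jiang, 2024). Neither kind uses the fact that the variance has been fitted to the model's own errors.

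We ask when this fact alone makes planning correct. The answer depends on the shapes that the covariance may take.

We make three contributions. **(1)** We characterize the covariance families for which calibration implies consistent planning, with no continuity assumption on the dynamics, reward, model or value function. Diagonal covariances qualify. Full and diagonal-plus-rank-one covariances do not. **(2)** We find the exact worst-case rate for calibrated diagonal models, and the order of the exponent under pointwise calibration. **(3)** We analyze two repairs, and show that the success of one of them is equivalent to a statement in Kakeya theory.

## 2 Preliminaries and Background

**Environments.** The state space is $\mathbb R^d$ and the action set $\mathcal A$ is finite. Write $x=(s,a)$. The transition $s'=f(x)$ and the known reward $r(x)\in[0,1]$ are Borel. The discount is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. The data distribution is $\rho=\mu\otimes\mathrm{Unif}(\mathcal A)$, and $\mu'$ is the law of $f(x)$ under $\rho$. The optimal values are $Q^*$ and $V^*$.

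**Gaussian models.** A model $\hat P$ has $K\ge1$ Borel members. It picks $k$ uniformly and draws $\hat s'\sim\mathcal N(m_k(x),\Sigma_k(x))$. Unmarked expectations are over $x\sim\rho$, $k$ and $\hat s'$. The mean squared error (MSE) is $\mathbb E\|\hat s'-s'\|^2$. Value iteration in the model converges to the bounded solution of
$$\hat Q=r+\gamma\hat P\hat V,\qquad \hat V=\max_a\hat Q(\cdot,a).$$
The *planning error* is $\|\hat Q-Q^*\|_{L^1(\rho)}$.

**Calibration.** Let $z=\|\Sigma_k(x)^{-1/2}(s'-m_k(x))\|$. A model is *calibrated* if $\mathbb Ez^2\le d$, and *pointwise calibrated* if $z^2\le d$ for all $x,k$.

If all covariances are multiplied by $t$, twice the population negative log-likelihood becomes $\mathbb Ez^2/t+d\log t$ plus a constant. So any model that is stationary with respect to a trainable log-variance bias has $\mathbb Ez^2=d$ and is calibrated.

**Density bases.** A *covariance family* $\mathcal C$ is a nonempty set of positive definite matrices closed under positive scaling. Its ellipsoids are the sets $\{u:\|\Sigma^{-1/2}(u-m)\|<1\}$ with $m\in\mathbb R^d$ and $\Sigma\in\mathcal C$. We write $|A|$ for Lebesgue measure, and $M1_A(y)$ for the supremum of $|A\cap E|/|E|$ over these ellipsoids $E\ni y$.

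**Definition 2.1.** $\mathcal C$ *gives a density basis* if, for every measurable $A$ and almost every $y$, we have $|A\cap E_n|/|E_n|\to1_A(y)$ along every sequence of its ellipsoids $E_n\ni y$ with diameters tending to zero.

## 3 Covariance Shape in MBRL

### 3.1 Key Insight: Calibration Keeps Rollouts out of Small Sets

The MSE barely sees what a model does on a set of small measure. Planning fails if the model steers typical states into such a set, which we call a *trap*, and makes attractive false predictions there. A Lipschitz constraint prevents the trap from having a large value. Calibration can prevent it from being reached.

Suppose that $\Sigma\in\mathcal C$ and $\|\Sigma^{-1/2}(y-m)\|<R$. The ellipsoid $E=\{u:\|\Sigma^{-1/2}(u-m)\|<R\}$ contains $y$. The Gaussian puts mass at most $d/R^2$ outside $E$, and its density is at most $R^d/|E|$. Hence
$$\mathcal N(m,\Sigma)(A)\le d/R^2+R^d\,M1_A(y).\tag{1}$$
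Calibration lets us take $y$ to be the true next state, whose law does not depend on the model. The question becomes whether a small set can have a large maximal function on a large set.

### 3.2 Error Bounds for Value Iteration with Calibrated Models

**Assumption 3.1 (Coverage).** $\mu$ has a Lebesgue density, and $\mu'$ is absolutely continuous with respect to $\mu$.

**Theorem 3.2.** *Let $\mathcal C$ be a covariance family.*

*(a) Suppose $\mathcal C$ gives a density basis. In every environment satisfying Assumption 3.1, every sequence of calibrated $\mathcal C$-models with MSE tending to zero has planning error tending to zero, whatever the ensemble sizes. The greedy policies $\pi_n$ satisfy $\int(V^*-V^{\pi_n})\,d\mu\to0$.*

*(b) Suppose it does not. Then both conclusions fail in a two-action environment that depends only on $d$ and $\gamma$. Its dynamics and reward are 1-Lipschitz, and every policy started from $\mu$ has state law at most $2\mu$ at all times. There are single $\mathcal C$-models with $z^2\equiv d$ and MSE tending to zero whose greedy policies earn zero from all but a vanishing fraction of a unit ball on which $V^*=\gamma^2H/12$.*

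**Remarks.**

**(1)** Diagonal matrices fall under (a), by the strong density theorem (Jessen et al., 1935).

**(2)** For $d\ge2$, any family containing $vv^\top+tI$ for all $t>0$ and all $v$ in one plane falls under (b). Nikodym (1927) constructed a planar set $N$ of positive area such that each of its points lies on a line meeting $N$ nowhere else. A compact subset of $N\times\mathbb R^{d-2}$ of positive measure then has vanishing density in sufficiently thin ellipsoids along these lines.

**(3)** The proof of (a) works with any constant bound on $\mathbb Ez^2$. Cauchy–Schwarz gives
$$(s'_i-m_i)^2\le\Sigma_{ii}z^2.\tag{2}$$
Thus erasing the off-diagonal entries repairs the models in (b), without changing their means or their MSE.

**(4)** Part (a) does not work by bounding a Lipschitz constant. If $Q^*$ is not almost everywhere equal to a Lipschitz function, the Lipschitz constants of $\hat Q_n$ must diverge, by Arzelà–Ascoli.

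Rates require a quantitative assumption, which we place on the true environment only.

**Assumption 3.3 (Regular environments).** $\mu$ is uniform on $D=[-5,5]^d$, $\mu'\le C\mu$, and $V^*$ is $L$-Lipschitz on $D$.

In statements about regular environments we fix $d$, $\gamma\ge1/2$, $|\mathcal A|\ge2$, $C\ge2$ and $L\ge H$. Implicit constants may depend on these. The *worst-case error* of a class of models is the supremum of the planning error over regular environments and models in the class with MSE at most $\epsilon^2$. Put
$$\nu=\frac{\log(1/\gamma)}{\log(1+d/2)},\qquad \kappa=\frac{\log(1/\gamma)}{\log(16^dC|\mathcal A|)}.$$

**Theorem 3.4.** *The following hold for all sufficiently small $\epsilon$.*

*(a) The worst-case error of calibrated diagonal models is $\Theta\big((\log1/\epsilon)^{-\nu}\big)$.*

*(b) In a regular environment, every diagonal model with MSE at most $\epsilon^2$ has planning error*
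$$\lesssim\Big(\epsilon^{1/4}+\sqrt{\mathbb P(z^2>d)}\Big)^{\kappa}.\tag{3}$$
*The worst-case error of pointwise calibrated diagonal models is $O(\epsilon^{\kappa/4})$ and $\Omega(\epsilon^{9\log(1/\gamma)/d})$.*

*The upper bounds hold for all ensemble sizes. The lower bounds use single models with $\mathbb Ez^2=d$.*

**Tradeoff between accuracy and caution.** Enlarging the variance increases the first term in (3) and decreases the second. Likelihood stationarity does not balance them: it permits rare, very overconfident predictions, and these cause the slow rate in (a).

## 4 Methods

### 4.1 Diagonal Inflation

The first repair changes only how rollouts are sampled.

**Corollary 4.1.** *Take a calibrated model with arbitrary covariances and MSE at most $\epsilon^2$ in a regular environment. Replace each $\Sigma_k$ by $\mathrm{diag}(\Sigma_k)/\epsilon$. The planning error becomes $O(\epsilon^{\kappa/8})$.*

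*Proof.* For $\epsilon\le1$ the new MSE is at most $\epsilon$. By (2), the new squared residual is at most $\epsilon dz^2$, which exceeds $d$ with probability at most $d\epsilon$. Apply (3). ∎

### 4.2 Variance Floor

The second repair keeps the correlations and bounds the eigenvalues from below. A *$\delta$-tube* is the open $\delta$-neighborhood of a unit segment. Consider the following statement, a form of the tube doubling conjecture.

> $(\mathrm T_d)$ For all $\alpha,\eta>0$ there is $B$ such that, for every $\delta\in(0,1]$ and Borel $A\subset\mathbb R^d$, the union of the $\delta$-tubes $T$ with $|A\cap T|>\alpha|T|$ has measure at most $B\delta^{-\eta}|A|$.

**Theorem 4.2.** *In every dimension, $(\mathrm T_d)$ is equivalent to the following: for every $b>2$, the worst-case error of pointwise calibrated models with arbitrary covariances $\Sigma_k\succeq\epsilon^bI$ tends to zero with $\epsilon$.*

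Statement $(\mathrm T_2)$ follows from Córdoba (1977), and $(\mathrm T_3)$ from Wang and Zahl (2025). So every polynomial floor works when $d\le3$.

## 5 A Test Environment

We run no simulations. All negative results are proved in one family of environments $\mathcal E_c$, with $0<c\le1$.

**Setup.** Action 0 stays in place, and action 1 reflects:
$$f(s,0)=s,\qquad f(s,1)=(|s_1|,s_2,\dots,s_d).$$
Any further actions copy action 1. Let $U$ and $W$ be the open unit balls around $-2e_1$ and $2e_1$, and let $G=\{\|s\|>4\}$. With $\psi_X=\min\{1,\mathrm{dist}(\cdot,X)\}$, the reward is
$$r=\max\{c(1-\psi_W),\,1-\psi_G\}.$$
It equals $0$ on $U$, $c$ on $W$ and $1$ on $G$. From $U$, the optimal policy moves to $W$ and earns $\gamma cH$, while $G$ is unreachable.

Take $\mu$ uniform on $D$. Each trajectory visits only its starting point and its mirror image, so all state laws are at most $2\mu$. The dynamics and reward are 1-Lipschitz, so $V^*$ is $H$-Lipschitz. Thus $\mathcal E_c$ is regular.

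**Comparison of model types.** The failing models predict that staying in place leads to a trap, and that the trap leads to $G$. The results are as follows, with $C$ and $|\mathcal A|$ treated as constants in the last row.

| Model | Worst-case error |
|---|---|
| Deterministic | $\Theta(1)$ |
| Full covariance, pointwise calibrated, $d\ge2$ | $\Theta(1)$ |
| The same with any polynomial floor | $o(1)$ if and only if $(\mathrm T_d)$ |
| Diagonal, calibrated | $\Theta((\log1/\epsilon)^{-\nu})$ |
| Diagonal, pointwise calibrated | $\epsilon^{\Theta(\log(1/\gamma)/d)}$ |

## 6 Related Work

**Probabilistic dynamics models.** The closest work is Zheng et al. (2023), whose comparison of deterministic and probabilistic models prompted our question. Their analysis uses the value-aware error of Farahmand et al. (2017) and assumes a locally Lipschitz value class. Kégl et al. (2021) and Lutter et al. (2021) compare model types empirically, and the latter suggest that a lower bound on the variance reduces model exploitation. Malik et al. (2019) argue for calibration in MBRL. Curi et al. (2020) prove regret bounds for calibrated models under Lipschitz assumptions. We know of no earlier result relating planning consistency to the shape of the covariance.

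**Robustness to model error.** Kara and Yüksel (2020) show that weak convergence of kernels does not imply convergence of values, and they restore it under continuity conditions. Jiang (2024) points out that squared error does not control total variation, and suggests studying coverage under the learned model. Theorem 3.2 says when calibration supplies such coverage. Adding noise to obtain total variation continuity is used in imitation learning by Block et al. (2023). Here the noise has an arbitrary state-dependent scale and shape, which is why maximal functions appear.

**Differentiation of integrals.** The harmonic analysis we use is known and is stated in Appendix A. The random translations in Lemma B.2 are a classical device (see Stein, 1961). Solyanik (2026), completing work of Hagelstein and Stokolos, characterizes the planar convex density bases that are invariant under homotheties. This makes Theorem 3.2 explicit for every family when $d=2$.

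## 7 Conclusion and Discussion

Calibration alone guarantees consistent planning exactly when the covariance ellipsoids form a density basis. This gives the usual diagonal model a guarantee that deterministic and full-covariance models lack. Its rate is slow for long horizons, which leaves room for the gains from explicit regularization reported by Zheng et al.

Our results concern exact planning, finite action sets and population-level calibration. The counterexamples are worst cases, and we do not claim that gradient descent finds them. For $d\ge4$, Theorem 4.2 is only an equivalence: we do not prove $(\mathrm T_d)$.

# Supplementary Material

## A Cited Results

**Fact A.1** (Busemann and Feller, 1934; Hagelstein and Stokolos, 2009). Consider a collection of bounded open convex sets that is invariant under translations and dilations, with maximal operator $M$. Call $\alpha\in(0,1)$ *good* if, for some $B_\alpha<\infty$ and all measurable $A$,
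$$|\{M1_A>\alpha\}|\le B_\alpha|A|.$$
If the collection is a density basis, every $\alpha$ is good. Otherwise none is.

**Fact A.2** (Hardy–Littlewood). For $1<p<\infty$, each one-sided maximal operator on $L^p(\mathbb R)$ has norm at most $p'=p/(p-1)$. The same bound holds for the centered operator, which is dominated by their average.

**Fact A.3** (Wang and Zahl, 2025, Section 12). For every $\eta>0$ there is $\eta'>0$ such that the following holds for small $\delta$. If a set of $\delta$-tubes in the unit ball of $\mathbb R^3$ has subsets $Y(T)\subset T$ with $|Y(T)|\ge\delta^{\eta'}|T|$, then $|\bigcup T|\le\delta^{-\eta}|\bigcup Y(T)|$.

Taking $Y(T)=A\cap T$ and summing over boundedly overlapping balls gives $(\mathrm T_3)$. In the plane, the maximal operator over $\delta$-tubes has $L^2$ norm polylogarithmic in $1/\delta$ (Córdoba, 1977), which gives $(\mathrm T_2)$. The Hardy–Littlewood inequality handles $d=1$, and also $\delta$ bounded away from zero.

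## B Proofs of the Theorems

### B.1 Proof of Theorem 3.2(a)

*Step 1: sets of small volume are rarely visited.* By (1) and Markov's inequality for $z^2$, every calibrated $\mathcal C$-model satisfies
$$\mathbb P(\hat s'\in A)\le2d/R^2+R^d\alpha+\mu'(M1_A>\alpha).$$
Choose $R$ large and then $\alpha$ small. Since $\mu'$ has a Lebesgue density, Fact A.1 makes the last term small when $|A|$ is small. Thus $\mathbb P(\hat s'\in A)\le\omega(|A|)$ for a nondecreasing function $\omega$ that does not depend on the model and has $\omega(0+)=0$.

*Step 2: for bounded Borel $g$, $\mathbb E|g(\hat s'_n)-g(s')|\to0$.* This holds for continuous $g$, because $\hat s'_n-s'\to0$ in probability and $s'$ has a fixed law. In general, Lusin's theorem gives a continuous function with the same bound that differs from $g$ on a set of arbitrarily small volume. Both $s'$ and, by Step 1, $\hat s'_n$ lie in this set with uniformly small probability.

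*Step 3: if $\mu(A_n)\to0$, then $\mathbb P(\hat s'_n\in A_n)\to0$.* Let $\varphi$ be the density of $\mu$. For $t>0$,
$$\mathbb P(\hat s'_n\in A_n)\le\omega(\mu(A_n)/t)+\mathbb P(\varphi(\hat s'_n)\le t).$$
By Step 2 the right side tends to $\mu'(\varphi\le t)$. As $t\downarrow0$, this tends to $\mu'(\varphi=0)=0$.

*Step 4: values.* Let $Q_j$ and $\hat Q_{n,j}$ be the $j$th value iterates from zero in the environment and in model $n$. Then
$$\|\hat Q_{n,j+1}-Q_{j+1}\|_{L^1(\rho)}\le\mathbb E|\hat V_{n,j}-V_j|(\hat s'_n)+\mathbb E|V_j(\hat s'_n)-V_j(s')|.$$
Suppose that $\hat Q_{n,j}\to Q_j$ in $L^1(\rho)$. Since $\mathcal A$ is finite, $\hat V_{n,j}\to V_j$ in $\mu$-measure. The first term tends to zero by Step 3, applied to the sets $\{|\hat V_{n,j}-V_j|>t\}$. The second does so by Step 2. By induction every iterate converges. The iterates are uniformly within $\gamma^jH$ of their fixed points, so the planning error tends to zero.

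*Step 5: policies.* Put $\Delta_n=\max_a|\hat Q_n-Q^*|$. Along the true trajectory of $\pi_n$,
$$V^*(s_0)-V^{\pi_n}(s_0)=\sum_t\gamma^t\big[V^*(s_t)-Q^*(s_t,\pi_n(s_t))\big]\le2\sum_t\gamma^t\Delta_n(s_t).$$
The state $s_t$ is the image of $s_0$ under one of $|\mathcal A|^t$ fixed maps. Each pushes $\mu$ to a measure absolutely continuous with respect to $\mu$. So each term has $\mu$-integral tending to zero, and dominated convergence finishes the proof. ∎

### B.2 Traps and the Proof of Theorem 3.2(b)

**Lemma B.1.** *Let $p\in(0,1]$, let $J\ge1$ be an integer, and let $c=p\gamma^J/4$ and $\zeta<\gamma c/(4H)$. Suppose that a kernel $\hat P$ for $\mathcal E_c$ and a Borel set $A\subset U$ satisfy:*

- *$\mathbb E[\|\hat s'-f(x)\|\mid x]\le\zeta$ for all $x\notin U\times\{0\}$;*
- *$\hat P(G\mid s,0)\ge1/2$ for all $s\in A$.*

*Suppose also that from some $s\in U$, repeating action 0 in the model reaches $A$ within $J$ steps with probability at least $p$. Then $\hat Q(s,0)-Q^*(s,0)\ge\gamma cH/2$, and the greedy policy earns zero from $s$.*

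*Proof.* For $X\in\{W,G\}$, each true transition is 1-Lipschitz and maps $X$ into itself. Also $\psi_X=1$ on $U$. Hence $\hat P\psi_X(s,a)\le\psi_X(s)+\zeta$ everywhere, and $\mathbb E\psi_X(s_t)\le\psi_X(s_0)+t\zeta$ under every policy in the model.

Since $1-\psi_G\le r\le c+\psi_W$, summing over $t$ gives
$$H(1-\psi_G)-\zeta H^2\le\hat V\le H(c+\psi_W)+\zeta H^2.$$
So $\hat V\ge3H/4$ on $G$, and $\hat Q(\cdot,0)\ge3\gamma H/8$ on $A$. Rewards are nonnegative, so at the given state
$$\hat Q(s,0)\ge\tfrac38p\gamma^{J+1}H=\tfrac32\gamma cH>\gamma cH+2\zeta H^2\ge\hat Q(s,1).$$
The greedy policy therefore stays at $s$ forever in the true environment. Finally, $Q^*(s,0)\le\gamma cH$. ∎

This already gives the first row of the table. Let $A$ be a fine finite net of $U$. Under action 0, send the net into $G$ and send the rest of $U$ to a nearest net point. Make the model exact elsewhere.

For Gaussian models we use default predictions. Fix $\Sigma_0\in\mathcal C$ with trace $1/(1+2d)$, and put
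$$\Gamma_\sigma(x)=\mathcal N(f(x)+\sigma v_0,\ \sigma^2\Sigma_0).$$
Its squared residual is $v_0^\top\Sigma_0^{-1}v_0$, which we set to $d$ unless stated otherwise. For any value in $[0,2d]$, its MSE is at most $\sigma^2$. Fix $\sigma_*$ so large that $\Gamma_{\sigma_*}(x)$ always gives $G$ mass at least $1/2$. Every construction below uses $\Gamma_{\sigma_*}$ on $A\times\{0\}$, and $\Gamma_\zeta$ wherever no prediction is specified.

**Lemma B.2.** *Fix $p\in(0,1]$ and let $\tau$ be small. Let $F_0\subset[0,1)^d$ and $A_0\subset[-3,4]^d$ be Borel, with $|F_0|>0$ and $|A_0|\le\tau^2|F_0|$. Suppose each $y\in F_0$ is measurably assigned a Gaussian $\mathcal N(m(y),\Sigma(y))$ with mass at least $p$ on $A_0$ and mean squared distance at most $d$ from $y$.*

*Then $\mathcal E_{p\gamma/4}$ has a single model with MSE $O(\tau)$ for which the conclusion of Lemma B.1 holds on $U$ outside a set of volume $O(\tau)$. Besides $\Gamma_\tau$ and $\Gamma_{\sigma_*}$, the model uses only Gaussians with covariance $\tau^2\Sigma(y)$ and residual $\|\Sigma(y)^{-1/2}(y-m(y))\|$.*

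*Proof.* Draw $n_0=\lceil1/(\tau|F_0|)\rceil$ independent uniform points of $[0,1)^d$, and let $Z$ consist of their integer translates. The expected fraction of the unit cube missed by $F_0+Z$ is $(1-|F_0|)^{n_0}\le e^{-1/\tau}\le\tau$. Fix a draw that misses at most this fraction. The set $A_0+Z$ occupies a fraction at most $n_0|A_0|\le2\tau$.

Let $A=U\cap\tau(A_0+Z)$, so that $|A|=O(\tau)$, and take $\zeta=\tau$. If $s\in U\setminus A$ has the form $\tau(y+\xi)$ with $y\in F_0$ and $\xi\in Z$, use the first such $\xi$ in a fixed enumeration. Under action 0, predict
$$\mathcal N\big(\tau(m(y)+\xi),\ \tau^2\Sigma(y)\big).$$
If $s$ is farther than $4\sqrt d\,\tau$ from $\partial U$, this Gaussian gives $A$ mass at least $p$. The MSE is at most $d\tau^2+\sigma_*^2\mu(A)$. Apply Lemma B.1 with $J=1$. ∎

*Proof of Theorem 3.2(b).* Put $\alpha=1-(4d)^{-d/2}/6$. By Fact A.1, for each $\tau$ there is a Borel set $A'$ with $|\{M1_{A'}>\alpha\}|>|A'|/\tau^2$. This level set is a union of open ellipsoids in which $A'$ has density above $\alpha$. Finitely many of them have a union $F_0$ with $|F_0|>|A'|/\tau^2$. Let $A_0=A'\cap F_0$, and apply a homothety so that $F_0\subset[0,1)^d$.

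Given $y\in F_0$, take the first of these ellipsoids $E$ that contains $y$. There is a half-size homothetic copy $E'\subset E$ with $y\in\partial E'$. Indeed, in coordinates where $E$ is the unit ball, center it at $y-y/(2\|y\|)$, or at $e_1/2$ if $y=0$. Choose $m$ and $\Sigma\in\mathcal C$ with
$$E'=\{u:\|\Sigma^{-1/2}(u-m)\|<\sqrt d\}.$$

This Gaussian has $z^2=d$ at $y$. The semi-axes of $E'$ are at most $\sqrt d/4$, so its mean squared distance from $y$ is at most $d/8$. It gives $E'$ mass at least $1/2$, because the median of $\chi_d^2$ is below $d$. Its density is at most $d^{d/2}/|E'|$, so it gives $E'\setminus A_0$ mass at most $d^{d/2}2^d(1-\alpha)=1/6$. Apply Lemma B.2 with $p=1/3$, and let $\tau\to0$. ∎

### B.3 Upper Bounds in Theorem 3.4

**Error propagation.** This step applies to any model with MSE at most $\epsilon^2$ in a regular environment. For $h\ge0$ supported in $D$, define $\Phi h=1_D\max_a\hat Ph(\cdot,a)$. This operator is monotone, subadditive and positively homogeneous, and it preserves the range $[0,1]$. Let
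$$h_0(s)=1_D(s)\max_a\mathbb E\Big[1_{\hat s'\notin D}+1_{\hat s'\in D}\,|V^*(\hat s')-V^*(s')|/H\ \Big|\ s,a\Big].$$
Put $h_t=\Phi^th_0$ and $u_t=\int h_t\,d\mu$. The Bellman equations show that $g=1_D\max_a|\hat Q-Q^*|/H$ satisfies $g\le\gamma(\Phi g+h_0)$. Iterating gives
$$\|\hat Q-Q^*\|_{L^1(\rho)}\le H\sum_{t\ge0}\gamma^tu_t.\tag{4}$$
A prediction outside $D$ requires either $\|\hat s'-s'\|>\sqrt\epsilon$ or $s'$ within $\sqrt\epsilon$ of $\partial D$. Hence
$$u_0\le|\mathcal A|(\epsilon+Cd\sqrt\epsilon+L\epsilon)\lesssim\sqrt\epsilon.\tag{5}$$

**A maximal inequality.** Let $\mathsf M$ be the composition of the $d$ centered one-dimensional maximal operators along the axes. By Fact A.2, its $L^p$ norm is at most $(p')^d$.

Let $\phi_\sigma$ be the density of $\mathcal N(0,\sigma^2)$. For any $y\in\mathbb R$,
$$\phi_\sigma(u-m)\le\phi_\sigma\big((|u-y|-|y-m|)_+\big).$$
The right side is symmetric and nonincreasing about $y$, so it is a superposition of indicators of intervals centered at $y$. Its integral is at most $1+|y-m|/\sigma$. Applying this in each coordinate, followed by AM–GM, shows that diagonal models satisfy
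$$\mathbb E[h(\hat s')\mid x,k]\le(1+z/\sqrt d)^d\,\mathsf Mh(s').\tag{6}$$

**Part (a).** Put $\lambda=1+d/2$ and $\ell_t=\log(1/u_t)$. If some $u_t$ vanishes, so do all later ones, and those terms can be ignored. Taking $p'=2+\ell_t$ gives
$$\mathbb E\,\mathsf Mh_t(s')\le C(p')^du_t^{1/p}\le eC(2+\ell_t)^du_t.$$
For $h=h_t$ the left side of (6) is at most 1, so it is also at most the right side raised to the power $1/\lambda$. Since $d/(\lambda-1)=2$, Hölder's inequality and calibration give
$$u_{t+1}\le|\mathcal A|\big(\mathbb E(1+z/\sqrt d)^2\big)^{1-1/\lambda}\big(\mathbb E\,\mathsf Mh_t(s')\big)^{1/\lambda}\le4|\mathcal A|\big(eC(2+\ell_t)^du_t\big)^{1/\lambda}.$$

Thus $\ell_{t+1}\ge\ell_t/\lambda-c_1(1+\sqrt{\ell_t})$. Using $\sqrt{a(a-b)}\ge a-b$ for $a\ge b\ge0$, we obtain
$$\sqrt{\ell_{t+1}}\ge\sqrt{\ell_t/\lambda}-c_2,$$
where taking $c_2\ge1$ covers the case $\ell_t<1$. Iterating gives $\sqrt{\ell_t}\ge\sqrt{\lambda^{-t}\ell_0}-c_3$, and so $u_t\le c_4\exp(-\lambda^{-t}\ell_0/2)$. With $J=\lfloor\log_\lambda\ell_0\rfloor$,
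$$\sum_t\gamma^tu_t\le\gamma^J\Big(H+c_4\sum_{i\ge1}\gamma^{-i}e^{-\lambda^i/2}\Big)\lesssim\ell_0^{-\nu}.$$
Now apply (4) and (5).

**Part (b).** Put $\beta=\mathbb P(z^2>d)$ and $\Lambda=4^d\sqrt{C|\mathcal A|}$. By (6),
$$\mathbb E[h_t(\hat s')\mid x,k]\le2^d\,\mathsf Mh_t(s')+1_{z^2>d}.$$
In $L^2(\mu)$ this gives $\|h_{t+1}\|_2\le\Lambda(\|h_t\|_2+\sqrt\beta)$. Since $\Lambda\ge2$, induction yields $\|h_t\|_2+2\sqrt\beta\le\Lambda^t(\|h_0\|_2+2\sqrt\beta)$.

We have $u_t\le1$, $\kappa\le1$ and $\Lambda^\kappa=\gamma^{-1/2}$. Therefore
$$u_t\le u_t^\kappa\le\gamma^{-t/2}\big(\sqrt{u_0}+2\sqrt\beta\big)^\kappa.$$
Equations (4) and (5) give (3). ∎

### B.4 Lower Bounds in Theorem 3.4

Let $q$ range over the points of $\epsilon\mathbb Z^d$ within distance $1/2$ of $-2e_1$. In each part we build a model with MSE $O(\epsilon^2)$ that reaches a trap within $J$ steps, with probability at least $1/2$, from a set of $\mu$-measure bounded below.

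Take $c=\gamma^J/8$ and $\zeta=\min\{\epsilon,\gamma c/(8H)\}$. Lemma B.1 then gives planning error $\gtrsim\gamma^J$. Rescaling $\epsilon$ by a constant gives the stated bounds.

**Part (a).** With $\lambda=1+d/2$, define
$$\varrho_j=2^{-13}16^{-j}e^{-\lambda^j},\qquad A_j=\bigcup_qB(q,\epsilon\varrho_j).$$
Then $\mu(A_0)\gtrsim1$ and $\mu(A_j)\le(2\varrho_j)^d$. Let $J$ be the least integer with $\lambda^J\ge2\log(1/\epsilon)$. The trap is $A=A_J$, which has $\mu(A)\le\epsilon^2$.

For $j<J$ and $s\in A_j\setminus A_{j+1}$ with nearest grid point $q$, action 0 predicts
$$\mathcal N\Big(q,\ \frac{\epsilon^2\varrho_{j+1}^2}{d\,2^{j+2}}I\Big).$$
By Markov's inequality, this misses $A_{j+1}$ with probability at most $2^{-j-2}$. Before its first miss the chain visits each level at most once. So from $A_0$ it reaches $A$ within $J$ steps with probability at least $1/2$. The MSE is $O(\epsilon^2)$.

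Since $2\lambda=d+2$, these predictions contribute to $\mathbb Ez^2$ at most
$$\sum_j(2\varrho_j)^d\,d\,2^{j+2}\frac{\varrho_j^2}{\varrho_{j+1}^2}=2^{10-12d}\,d\sum_j(2/16^d)^j\le\frac{2d}7.$$
The default predictions occupy $\rho$-measure at least $1/2$. Choose their squared residual in $[0,2d]$ so that $\mathbb Ez^2=d$. Finally, $\gamma^J=\lambda^{-J\nu}\gtrsim(\log1/\epsilon)^{-\nu}$.

**Part (b).** Put $\theta=\sqrt{2/\pi}$ and $J=\lceil2\log(1/\epsilon)/(d\log(1/\theta))\rceil$. Write $w=s-q$. The trap is the union of the sets $\{\|w\|_1<\epsilon\theta^J/2\}$, and it has measure at most $\theta^{Jd}\le\epsilon^2$.

Elsewhere in $\{\|w\|_1<\epsilon/2\}$, action 0 predicts $\mathcal N(q,\mathrm{diag}(w_i^2))$. The null set where some $w_i=0$ keeps the default. This model has $z^2\equiv d$ and MSE $O(\epsilon^2)$.

A standard normal variable has mean absolute value $\theta$. Hence $\theta^{-t}\|w_t\|_1$, stopped when the chain enters the trap or leaves this region, is a nonnegative martingale. If $\|w_0\|_1<\epsilon/4$, Ville's inequality keeps it below $\epsilon/2$ with probability at least $1/2$. On that event the chain reaches the trap within $J$ steps. Since $2/\log(1/\theta)<9$, we have $\gamma^J\ge\gamma\,\epsilon^{9\log(1/\gamma)/d}$. ∎

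### B.5 Proof of Theorem 4.2

**Assume $(\mathrm T_d)$.** Put $\sigma^2=\epsilon^b$. Consider a Gaussian $\mathcal N(m,\Sigma)$ with $\Sigma\succeq\sigma^2I$, $\operatorname{tr}\Sigma\le1$ and squared residual at most $d$ at a point $y$. Its density is at most $(2e)^{d/2}$ times that of $\mathcal N(y,2\Sigma)$.

In polar coordinates, $\mathcal N(y,2\Sigma)$ is the law of $y+Xv+\sigma Y$ for three independent variables. Here $X\sim\chi_d$, $Y\sim\mathcal N(0,I)$, and $v$ is $(2\Sigma-\sigma^2I)^{1/2}$ applied to a uniform unit vector. In particular, $\sigma\le\|v\|\le\sqrt2$.

Condition on $v$. Since $X$ has a bounded density, $y+Xv+\sigma Y$ has density $O(\|v\|^{-1}\sigma^{1-d})$. Let $j\ge0$ be least with $2^j\sigma\ge\|v\|$. Let $T$ be the $R\sigma$-neighborhood of the segment of length $R2^j\sigma$ from $y$ in direction $v$. The random point lies in $T$ with probability at least $1-2d/R^2$. The set $T$ is a dilated $2^{-j}$-tube, with volume $O(R^d\|v\|\sigma^{d-1})$. It follows that
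$$\mathcal N(m,\Sigma)(A)\le c_d(R^{-2}+R^d\alpha),\tag{7}$$
unless $y$ lies in a tube of one of these sizes in which $A$ has density above $\alpha$.

There are $O(\log1/\epsilon)$ sizes, each with $2^j\le3/\sigma$. For fixed $R$ and $\alpha$, the rescaled statement $(\mathrm T_d)$ bounds the volume of the exceptional points $y$ by $\epsilon^{-o(1)}|A|$.

We now show, by induction on $t$, that for every fixed $\tau>0$,
$$\mu(h_t>\tau)\le\epsilon^{1/2-o(1)},$$
uniformly over models and regular environments. The case $t=0$ follows from (5).

For the inductive step, take $A=\{h_t>\tau\}$, and choose $R$ and $\alpha$ so that the right side of (7) is at most $\tau$. Then $\mathbb E[h_t(\hat s')\mid x,k]\le2\tau$ unless $s'$ is exceptional or $\operatorname{tr}\Sigma_k(x)>1$. These events have probabilities at most $\epsilon^{1/2-o(1)}$ and $\epsilon^2$. Markov's inequality for their conditional probability given $x$, and a union bound over actions, give $\mu(h_{t+1}>3\tau)\le\epsilon^{1/2-o(1)}$.

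Thus each $u_t$ tends to zero uniformly, and (4) proves that the worst-case error vanishes.

**Assume $(\mathrm T_d)$ fails.** Then there are $\alpha,\eta>0$ with the following property. For each $n$ there are $\delta$ and $A'$ such that the union $F$ of the $\delta$-tubes in which $A'$ has density above $\alpha$ satisfies
$$|F|>7^dn^2\delta^{-2\eta}|A'|.$$
Put $\tau=\delta^\eta/n$. Summing over unit lattice cubes $S$, we find one with $|F\cap S|>\tau^{-2}|A'\cap7S|$. Translate it to $[0,1)^d$, and set $F_0=F\cap S$ and $A_0=A'\cap7S$. Every tube meeting $S$ lies in $7S=[-3,4]^d$.

Write $F$ as a countable union of its tubes. Assign to $y\in F_0$ the Gaussian centered at $y$ with standard deviation 1 along the first tube containing $y$, and $\delta$ across it. Its density on that tube is $\gtrsim\delta^{1-d}$, so it gives $A_0$ mass at least some $p=p(\alpha,d)>0$.

Lemma B.2 now gives pointwise calibrated models in the fixed environment $\mathcal E_{p\gamma/4}$. Their planning error is bounded below, and their MSE is at most $\epsilon^2:=c_5\tau\to0$. All their covariance eigenvalues are $\gtrsim\tau^2\delta^2\ge\tau^{2+2/\eta}$. For large $n$ they therefore respect the floor $\epsilon^b$ with $b=5+4/\eta$. ∎
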